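\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Cooperative Gradient Coding in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication outages can make the number of local steps between two aggregations in federated learning (FL) random and unbounded. Weng, Li, Xiao and Skoglund gave a non-convex convergence bound for this situation under their cooperative gradient coding (CoGC) scheme. In this paper, we give a short, self-contained proof of that bound. All local steps between two aggregations are compared with a single step whose gradients are frozen at the last global model. The error of this comparison obeys a one-line linear recursion, valid for any number of steps, and one application of smoothness then yields descent. The proof covers every outage probability below one, makes all constants explicit, and lowers the heterogeneity term from order $T^{-1/2}$ to $T^{-1}$, where $T$ is the number of rounds.
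\end{abstract}

\section{Introduction}
In federated learning (FL), clients run stochastic gradient descent (SGD) on their own data and a parameter server (PS) averages the results \cite{mcmahan}. Over wireless links some updates are lost, and averaging the remaining ones can bias the model \cite{wangq}. Cooperative gradient coding (CoGC), introduced by Weng \emph{et al.} \cite{weng}, avoids this bias by means of a gradient code \cite{tandon}. In each round the PS obtains either the exact aggregate or nothing, and in the latter case the clients keep training. The number $K$ of local steps between two aggregations is therefore random and unbounded.

The main theorem of \cite{weng} bounds the gradient norm at the global models of this process.\footnote{CoGC is developed further in \cite{weng2}. We have not had access to that text and make no comparison with it.} Its proof follows a standard pattern \cite{scaffold,fednova}, which remains in use \cite{abc}. The two terms of the smoothness inequality are bounded by the sum of the squared client drifts. A further lemma bounds that sum by a multiple of itself plus other terms, and solves for it. However, solving requires $K(K+1)\eta^2L^2<1$, where $\eta$ is the learning rate and $L$ the smoothness constant, and a long run of outages violates this condition. The argument in \cite{weng} then ends with a ratio test and an approximation for small outage probability.

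A second pattern tracks the virtual average of the local models at every step \cite{stich} and couples a descent lemma to a recursion for the consensus error. It accommodates random communication times \cite{koloskova,gorbunov} and unequal intervals \cite{qin}. These results concern unquantized updates and virtual iterates, so further work is needed to reach the models that the PS actually holds.

We instead treat all steps between two aggregations as one perturbed gradient step. This viewpoint is classical for incremental gradient methods \cite{bertsekas}, and separating the martingale noise before a Gr\"onwall estimate is classical in stochastic approximation \cite[Ch.~2]{borkar}. Applying these two ideas to CoGC gives the following contributions.
\begin{itemize}
\item We replace the three lemmas in the appendices of \cite{weng} by one inequality, proved from one variance computation and the triangle inequality. There is no sum of squared drifts to solve for, no virtual sequence, and no descent estimate for individual steps.
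\item The inequality holds for all $K$ and $\eta$. It therefore gives the theorem both when the expectation is conditional on the outages and when it averages over them.
\item We obtain the bound of \cite{weng} without approximation, for every outage probability below one, with explicit constants and with one of its terms removed.
\end{itemize}

\section{Preliminaries and System Model}
\subsection{Federated Learning (FL)}
Client $m\in[M]=\{1,\dots,M\}$ has an objective $F_m:\mathbb{R}^d\to\mathbb{R}$ and a weight $p_m\ge0$, where $\sum_m p_m=1$. The goal is to minimize $F=\sum_m p_mF_m$. A local SGD step is
\begin{align}
\bt_m^{i+1}=\bt_m^{i}-\eta\nabla F_m(\bt_m^{i},\xi_m^{i}), \label{eq:sgd}
\end{align}
with samples $\xi_m^i$ drawn independently across clients and steps.

\subsection{Quantized Transmission}
At the $r$-th aggregation, client $m$ applies a stochastic quantizer $\mathcal{Q}$ to its update $\Delta\bt_{m,r}$. The magnitude of coordinate $j$ is assumed to lie in a range of width $\eta w_{m,r,j}$ carrying $2^B$ equally spaced levels. The sign is kept, and the magnitude is rounded at random to one of the two adjacent levels so that its mean is preserved. All roundings are independent. Put
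\begin{align*}
J_{m,r}^2=\frac{\sum_{j=1}^d w_{m,r,j}^2}{4(2^B-1)^2},\qquad J_r^2=\sum_{m=1}^M p_m^2J_{m,r}^2 .
\end{align*}
Here $J_{m,r}$ is the quantity used in \cite{weng}. The following fact is standard \cite{wangq}.

\begin{lemma}\label{lem:sq}
Given the updates, the error $\sum_m p_m\big(\mathcal{Q}(\Delta\bt_{m,r})-\Delta\bt_{m,r}\big)$ has mean zero and mean squared norm at most $\eta^2J_r^2$.
\end{lemma}
\begin{proof}
A variable supported on two points at distance $h$ has variance at most $h^2/4$, and the variances of independent variables add.
\end{proof}

If the ranges are adapted to the updates, everything below holds with $J_r^2$ replaced by its expectation.

\section{Cooperative Gradient Coding (CoGC)}
We recall one round of the scheme of \cite{weng}.

\noindent\textbf{Broadcasting:} If the previous round produced a new global model, all clients restart from it. Otherwise they keep their local models.

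\noindent\textbf{Training:} Every client takes $I$ steps of (\ref{eq:sgd}).

\noindent\textbf{Transmission:} Every client quantizes its displacement from the last global model and shares it with its neighbors. A client that hears all its neighbors sends a coded linear combination to the PS.

\noindent\textbf{Aggregation:} If enough combinations arrive, the PS decodes the exact weighted sum of all $M$ quantized updates. Otherwise the round is an \emph{outage}.

Outages occur with probability $P_O<1$, independently across rounds and independently of sampling and rounding. Call the rounds from one broadcast up to the next successful aggregation a \emph{period}. The period lengths $R_1,R_2,\dots$ are i.i.d., with $\Pr(R_r>k)=P_O^k$ for integers $k\ge0$. In period $r$, each client takes $IR_r$ steps from the global model $\bt_r^0$, moving by $\Delta\bt_{m,r}$ in total, and then
\begin{align}
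\bt_{r+1}^0=\bt_r^0+\sum_{m=1}^M p_m\mathcal{Q}(\Delta\bt_{m,r}). \label{eq:agg}
\end{align}
This is the process analyzed in \cite[Algorithm~1]{weng}. The initial model $\bt_1^0$ is fixed, and training ends after $T'=\min\{k:R_1+\dots+R_k\ge T\}$ periods. For the analysis, we let (\ref{eq:agg}) define $\bt_r^0$ for all $r$.

\section{Performance Analysis}
Throughout, $\eta=\frac1L\sqrt{M/T}$, and limits are taken as $T\to\infty$ with $M$, $I$ and $P_O$ fixed.

\subsection{Outage Analysis}\label{sec:outage}
Let $\rho=1-P_O$ and $\mu_j=\E[R_1^j]$, so that
\begin{align*}
\mu_1=\frac1\rho,\qquad \mu_2=\frac{1+P_O}{\rho^2},\qquad \mu_3=\frac{1+4P_O+P_O^2}{\rho^3}.
\end{align*}
To avoid sums of random length, we use only the first $n=\lfloor\frac45\rho T\rfloor$ periods. Let $S_j=\sum_{r\le n}R_r^j$. With probability tending to one,
\begin{gather}
S_1\ge\tfrac34T\quad\text{and}\quad S_j<\rho\mu_jT\quad(j=1,2,3), \label{eq:sums}\\
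\eta LIR_r\le\tfrac1{10}\quad\text{for all }r\le n. \label{eq:max}
\end{gather}
Indeed, $S_j/T\to\frac45\rho\mu_j$ by the law of large numbers, and by the union bound (\ref{eq:max}) fails with probability at most $nP_O^{\lfloor\sqrt{T/M}/(10I)\rfloor}\to0$. Note that (\ref{eq:sums}) gives $S_1<T$, and hence $T'>n$.

\subsection{Non-Convex Convergence Rate Analysis}
The assumptions are those of \cite{weng}. They are imposed for all $m\in[M]$ and $x,y\in\mathbb{R}^d$.
\begin{itemize}
\item[A.1] $F_m(x)\ge F^\star$, and $F_m$ is differentiable with $\norm{\nabla F_m(x)-\nabla F_m(y)}\le L\norm{x-y}$.
\item[A.2] $\E_\xi[\nabla F_m(x,\xi)]=\nabla F_m(x)$ and $\E_\xi\norm{\nabla F_m(x,\xi)-\nabla F_m(x)}^2\le\sigma^2$.
\item[A.3] $\norm{\nabla F_m(x)-\nabla F(x)}^2\le D_m^2$.
\end{itemize}
Write
\begin{align*}
\Delta_F=F(\bt_1^0)-F^\star,\qquad D^2=\sum_m p_mD_m^2,\qquad \bar\sigma^2=\sigma^2\sum_m p_m^2,
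\end{align*}
and let $\E_R$ denote expectation conditional on $R_1,R_2,\dots$.

\begin{theorem}\label{thm}
Let A.1--A.3 hold, let $P_O<1$, and let $\eta=\frac1L\sqrt{M/T}$. With probability tending to one as $T\to\infty$,
\begin{align}
\min_{r\in[T']}\E_R\norm{\nabla F(\bt_r^0)}^2
&\le\frac{2L\Delta_F}{I\sqrt{MT}}
+\sqrt{\frac MT}\bigg(\bar\sigma^2+\frac1{IT}\sum_{r\le\rho T}J_r^2\bigg)\notag\\
&\quad+\frac{6\rho M}{T}\big(I^2\mu_3D^2+I\mu_2\sigma^2\big). \label{eq:main}
\end{align}
The same statement holds with the unconditional expectation $\E$ in place of $\E_R$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{remark}
Theorem~\ref{thm} contains \cite[Theorem~1]{weng}. In our notation, the bound stated there is
\begin{align*}
2\rho\bigg\{&\mathcal{O}\Big(\frac{L\Delta_F}{\rho I\sqrt{MT}}\Big)
+\mathcal{O}\Big(\Big(2I\mu_2\sqrt{\tfrac MT}+\frac{MC_1}{L^2T}\Big)D^2\Big)\\
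&+\mathcal{O}\Big(\frac{\bar\sigma^2}{2\rho}\sqrt{\tfrac MT}+\frac{MC_2}{L^2T}\sigma^2\Big)
+\mathcal{O}\Big(\frac1{2I}\sqrt{\tfrac MT}\,\frac{\sum_{r\le\rho T}J_r^2}{\rho T}\Big)\bigg\},
\end{align*}
where we read the nonpositive factor $F^\star-F(\bt_r^0)$ printed there as the initial gap $\Delta_F$. The right side of (\ref{eq:main}) is exactly this expression with each $\mathcal{O}(x)$ replaced by $x$, with the term $2I\mu_2\sqrt{M/T}$ deleted, and with $C_1=3L^2I^2\mu_3$ and $C_2=3L^2I\mu_2$. For large $T$, these constants are at most absolute multiples of those in \cite{weng}.\footnote{With $K=IR_1$ and $\phi=(1+2\eta LK)/(1-K(K+1)M/T)$, the constants in \cite{weng} are $\frac13L^2\E[R_1(K+1)(2K+1)\phi]$ and $\frac14L^2\E[R_1(K+1)\phi]$. They are defined when no denominator vanishes. A nonzero denominator has modulus at least $1/T$, and at least $1/2$ if $T\ge2MK(K+1)$. Hence $|\phi|\le2MK(K+1)(1+2K)$ for $T\ge M$. Since $\phi\to1$, dominated convergence shows that the two constants have limits at least $\frac23L^2I^2\mu_3$ and $\frac14L^2I\mu_2$. This comparison is not used in the proof of Theorem~\ref{thm}.} The order $1/T$ of the heterogeneity term agrees with what is known for unquantized local SGD \cite{koloskova,qin}.
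\end{remark}

\begin{remark}
Steps (f) and (k) in the appendices of \cite{weng} treat the accumulated noise as orthogonal to the accumulated gradients. This can fail, because later gradients depend on earlier noise. Our proof uses only the orthogonality of the noise to the gradients at the starting point of the period.
\end{remark}

\section{Conclusion}
We proved the convergence bound for CoGC by comparing each period with one frozen-gradient step. The comparison holds for periods of any length, and the outages enter only through three moments and the tail of the geometric distribution.

\appendices
\section{Proof of Theorem 1}\label{app:thm}
The proof telescopes the following inequality, which is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:period}
Let A.1--A.3 hold, and let $\eta>0$ and $K\ge1$ be arbitrary. Suppose that period $r$ starts at a given point $\bt$, has $K$ local steps, and ends at the global model $\bt^+$. Put
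\begin{align*}
g=\nabla F(\bt),\qquad\gamma=\eta K,\qquad a=L\gamma,\qquad W=\big(\norm g^2+D^2+\sigma^2/K\big)^{1/2}.
\end{align*}
Then
\begin{align}
\E F(\bt^+)\le F(\bt)-\Big(\frac34-\frac a2\Big)\gamma\norm g^2+\frac{L\eta^2}2\big(K\bar\sigma^2+J_r^2\big)+2a^2e^{2a}\gamma W^2. \label{eq:period}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
The expectations below are finite, by induction on $r$ from (\ref{eq:period}) and $\norm{\nabla F}^2\le2L(F-F^\star)$.

Fix period lengths satisfying (\ref{eq:sums}) and (\ref{eq:max}). For $r\le n$, apply Lemma~\ref{lem:period} conditionally on $\bt_r^0$, with $K=IR_r$. Since $a\le\frac1{10}$, we have $2e^{2a}\le3$ and $\frac34-\frac a2-3a^2\ge\frac23$. Therefore
\begin{align}
\tfrac23\eta IR_r\,\E_R\norm{\nabla F(\bt_r^0)}^2
&\le\E_R\big[F(\bt_r^0)-F(\bt_{r+1}^0)\big]+\tfrac12L\eta^2\big(IR_r\bar\sigma^2+J_r^2\big)\notag\\
&\quad+3L^2\eta^3\big(I^3R_r^3D^2+I^2R_r^2\sigma^2\big). \label{eq:step}
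\end{align}
Summing over $r\le n$ and using (\ref{eq:sums}) and $F\ge F^\star$ gives
\begin{align*}
\tfrac12\eta IT\min_{r\le n}\E_R\norm{\nabla F(\bt_r^0)}^2
&\le\Delta_F+\tfrac12L\eta^2\Big(IT\bar\sigma^2+\sum_{r\le\rho T}J_r^2\Big)\\
&\quad+3L^2\eta^3\rho T\big(I^3\mu_3D^2+I^2\mu_2\sigma^2\big).
\end{align*}
Divide by $\frac12\eta IT$ and substitute $L\eta=\sqrt{M/T}$. As $n<T'$, this proves (\ref{eq:main}).

For the unconditional statement, average (\ref{eq:period}) over $K=IR_r$, which is independent of $\bt_r^0$. The geometric distribution has an exponential moment, so with $a=\eta LIR_r$ dominated convergence gives
\begin{align*}
\E\big[R_r\big(\tfrac34-\tfrac a2-2a^2e^{2a}\big)\big]\to\tfrac34\mu_1,\qquad
\E\big[2e^{2a}R_r^j\big]\to2\mu_j .
\end{align*}
These expectations do not depend on $r$. For large $T$, (\ref{eq:step}) thus holds for all $r$ with $\E$ in place of $\E_R$ and $\mu_j$ in place of $R_r^j$. The numbers $n\mu_j$ satisfy the bounds on $S_j$ in (\ref{eq:sums}) for large $T$, so the same summation applies. Finally, $n<T'$ with probability tending to one.
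\end{proof}

\section{Proof of Lemma 2}\label{app:lem}
\begin{proof}
For a family $v=(v_m)_{m\in[M]}$ of random vectors, write $\bar v=\sum_mp_mv_m$ and $\norm v_*=(\sum_mp_m\E\norm{v_m}^2)^{1/2}$. This weighted mean-square norm satisfies the triangle inequality, and $\E\norm{\bar v}^2\le\norm v_*^2$ by convexity.

Let $\varepsilon_m^j=\nabla F_m(\bt_m^j,\xi_m^j)-\nabla F_m(\bt_m^j)$, where $\bt_m^0=\bt$. Split the local displacement into a frozen-gradient part and a remainder, $\bt_m^i-\bt=z_m^i+b_m^i$, where
\begin{align*}
z_m^i=-\eta\sum_{j<i}\big(\nabla F_m(\bt)+\varepsilon_m^j\big),\qquad
b_m^i=-\eta\sum_{j<i}\big(\nabla F_m(\bt_m^j)-\nabla F_m(\bt)\big).
\end{align*}

\emph{Frozen part.} By A.2 and the independence of the samples, the $\varepsilon_m^j$ are centered and pairwise orthogonal. By A.3,
$\sum_mp_m\norm{\nabla F_m(\bt)}^2=\norm g^2+\sum_mp_m\norm{\nabla F_m(\bt)-g}^2\le\norm g^2+D^2$. Hence
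\begin{align}
\E\bar z^K=-\gamma g,\qquad
\E\norm{\bar z^K}^2\le\gamma^2\norm g^2+\eta^2K\bar\sigma^2,\qquad
\norm{z^i}_*\le\gamma W\quad(i\le K). \label{eq:z}
\end{align}

\emph{Remainder.} By A.1 and the triangle inequality, for $i<K$,
\begin{align*}
\norm{b^{i+1}}_*\le\norm{b^i}_*+\eta L\big(\gamma W+\norm{b^i}_*\big).
\end{align*}
So $\gamma W+\norm{b^i}_*$ starts at $\gamma W$ and grows by a factor of at most $1+\eta L\le e^{\eta L}$ per step. Thus
\begin{align}
\norm{b^K}_*\le(e^a-1)\gamma W. \label{eq:b}
\end{align}

\emph{Descent.} The aggregate before quantization is $u=\bar z^K+\bar b^K$. The $L$-smoothness of $F$ and Lemma~\ref{lem:sq} give
\begin{align*}
\E F(\bt^+)\le F(\bt)+\E\langle g,u\rangle+\tfrac L2\big(\E\norm u^2+\eta^2J_r^2\big).
\end{align*}
By (\ref{eq:z}), (\ref{eq:b}), the Cauchy--Schwarz inequality and $xy\le\frac14x^2+y^2$,
\begin{align*}
\E\langle g,u\rangle&\le-\gamma\norm g^2+(e^a-1)\gamma W\norm g
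\le-\tfrac34\gamma\norm g^2+(e^a-1)^2\gamma W^2,\\
\E\norm u^2&\le\E\norm{\bar z^K}^2+2\norm{z^K}_*\norm{b^K}_*+\norm{b^K}_*^2
\le\gamma^2\norm g^2+\eta^2K\bar\sigma^2+(e^{2a}-1)\gamma^2W^2.
\end{align*}
After substitution, the coefficient of $\gamma W^2$ is $(e^a-1)^2+\frac a2(e^{2a}-1)$. This is at most $2a^2e^{2a}$ because $e^t-1\le te^t$, and (\ref{eq:period}) follows.
\end{proof}

\end{document}
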